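# Towards a One-Lemma Proof of Linear-Query Monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the maximization of a non-negative monotone submodular function over subsets of size at most $k$ of an $n$-element set. Li and Shroff showed that a deterministic algorithm can reach the ratio $1-1/e-\varepsilon$ with $O(n\cdot\max\{\varepsilon^{-1},\log\log k\})$ value queries, and later work lowered this to $O(n/\varepsilon)$. Those proofs analyze two algorithms: one estimates the optimum, and the other runs threshold greedy from the estimate.

We give a short, self-contained proof of the $O(n/\varepsilon)$ bound that uses neither an estimate nor thresholds. The algorithm is lazy greedy with a fixed number of re-evaluations per round. The analysis is the classical greedy recursion with one telescoping term added.

## 1 Introduction

Submodular functions are the set functions with diminishing returns. Many selection tasks, such as summarization and sensor placement, amount to solving $\max\{f(S):|S|\le k\}$ for a monotone submodular $f$ given by a value oracle. The greedy algorithm of Nemhauser, Wolsey and Fisher [12] achieves the ratio $1-1/e$ with $O(nk)$ queries. Minoux's lazy greedy [10] skips many of these queries by storing old marginal gains, but it has the same worst-case bound.

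Badanidiyuru and Vondrák [1] obtained the ratio $1-1/e-\varepsilon$ with $O(\frac n\varepsilon\log\frac n\varepsilon)$ queries, by scanning the ground set against a decreasing sequence of thresholds. The main theorem of Li and Shroff [9, Theorem 1] improves the count to $O(n\cdot\max\{\varepsilon^{-1},\log\log k\})$. Their algorithm first locates the optimal value within a constant factor, after which $O(1/\varepsilon)$ thresholds suffice.

Kuhnle [7] and Li, Feldman, Kazemi and Karbasi [8] independently reached $O(n/\varepsilon)$, and theirs are the simplest earlier proofs that we know. Both follow the same plan.

1. Build an auxiliary, possibly infeasible, set in one pass, and show that its value is at least a constant times the optimum.
2. Show that the last elements added carry a constant fraction of this value, which gives the reverse inequality.
3. Use the resulting estimate to choose a range of thresholds, and count the passes.
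4. Analyze threshold greedy, distinguishing whether or not it fills the budget.

Does a linear query bound require an estimate of the optimum at all? In Section 3 we show that it does not, and we replace these four steps by a single lemma.

### 1.1 Main Results

We call our algorithm Budgeted Lazy Greedy (BLG). It has the following guarantee.

**Theorem 1.** *Let $f:2^E\to\mathbb R_{\ge0}$ be monotone and submodular, let $1\le k\le n=|E|$ be an integer, and let $\varepsilon\in(0,1)$. The deterministic algorithm BLG returns a set $S$ with $|S|\le k$ and*
$$f(S)\ \ge\ \Big(1-\frac1e-\varepsilon\Big)\max_{|T|\le k}f(T).$$
*It makes at most $n/\varepsilon+k+1=O(n/\varepsilon)$ value queries, all to sets of size at most $k$.*

This contains Theorem 1 of [9] for all $n$, $k$ and $\varepsilon$, without the $\log\log k$ term. The order $O(n/\varepsilon)$ is due to [7, 8], and our contribution is the simpler algorithm and proof. The lower bounds of [9] and its results for other constraints are not treated here.

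### 1.2 Techniques and Intuitions

**A fixed budget per round.** As in lazy greedy, each element carries a label recording its most recently computed marginal gain. In each round we refresh only the $m\approx n/(\varepsilon k)$ largest labels and take the best refreshed element. We never check that this choice is close to the greedy one, so the query bound is immediate.

**Poor rounds lower the labels.** Suppose a round gains $\delta$ less than the greedy analysis requires. Then some good element was not refreshed. All $m$ refreshed elements looked at least as good as that one, so each of their labels has just fallen by at least $\delta$.

The greedy analysis never requires a gain above $\mathrm{OPT}/k$, so we only count movement inside $[0,\mathrm{OPT}/k]$. The $n$ labels can fall by at most $n\cdot\mathrm{OPT}/k$ in total within this interval. The shortfalls therefore sum to at most $n\cdot\mathrm{OPT}/(mk)\le\varepsilon\cdot\mathrm{OPT}$. Since the interval appears only in the proof, the algorithm need not know $\mathrm{OPT}$.

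### 1.3 Additional Related Work

The use of old marginal gains as upper bounds is Minoux's idea [10], and the recursion that we perturb is that of [12]. Examining $O_\varepsilon(n/k)$ candidates in each of $k$ rounds is the format of stochastic greedy [11]. That algorithm draws its candidates at random, uses $O(n\log\frac1\varepsilon)$ queries, and achieves its ratio in expectation.

Analyses of approximate lazy greedy, such as [2], bound the number of queries by charging each unsuccessful re-evaluation to a drop in a stored value. Jiang et al. [6] do this for knapsack constraints, with values that their algorithm caps using an estimate of the optimum. We instead charge the *loss in objective value* to these drops, and we use the cap only in the analysis.

Huang and Kakimura [5] give another threshold algorithm based on an estimate of the optimum. The algorithms of [5, 7] also work in the streaming model, whereas BLG stores $n$ labels.

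## 2 Preliminaries

**Notations.** We write $S+x$ for $S\cup\{x\}$ and $f_S(x)=f(S+x)-f(S)$, so that $f_S(x)=0$ when $x\in S$. Fix an optimal set $O^*$ with $|O^*|\le k$, and let $\mathrm{OPT}=f(O^*)$. We do not assume $f(\emptyset)=0$.

**Monotone submodular function.** The function $f$ is monotone and submodular exactly when
$$f_S(x)\ \ge\ f_T(x)\ \ge\ 0\qquad\text{for all }S\subseteq T\subseteq E\text{ and }x\in E. \tag{1}$$
For any $S\subseteq E$, adding the elements of $O^*$ to $S$ one at a time and applying (1) gives
$$\mathrm{OPT}-f(S)\ \le\ f(S\cup O^*)-f(S)\ \le\ \sum_{x\in O^*}f_S(x)\ \le\ k\cdot\max_{x\in E}f_S(x). \tag{2}$$

## 3 Simpler Algorithm for Cardinality Constraint

Section 3.1 states the algorithm and contains the whole proof of Theorem 1. Section 3.2 is a supplement on running time.

### 3.1 Main Algorithm and Analysis

Ties are broken by any fixed rule. Elements of $S$ remain candidates, and selecting one again leaves $S$ unchanged.

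> **Algorithm 1: Budgeted Lazy Greedy (BLG)**
>
> **Input:** a value oracle for $f$, the bound $k$, and the accuracy $\varepsilon$.
>
> **Output:** a set of at most $k$ elements.
>
> 1. $S\leftarrow\emptyset$, $\ m\leftarrow\lceil n/(\varepsilon k)\rceil$, and $u(x)\leftarrow+\infty$ for all $x\in E$.
> 2. **for** $i=1,\dots,k$ **do**
>    - Let $B$ consist of the $m$ elements with the largest labels $u(x)$, or $B=E$ if $m>n$.
>    - Set $u(x)\leftarrow f_S(x)$ for every $x\in B$.
>    - Add to $S$ an element $x\in B$ maximizing $f_S(x)$.
> 3. **return** $S$.

#### 3.1.1 Performance Analysis of BLG

The set $S$ only grows. Hence, by (1), labels never increase, and $u(x)\ge f_S(x)\ge0$ at all times. Consider the potential
$$\Phi=\frac1m\sum_{x\in E}\min\Big\{u(x),\ \frac{\mathrm{OPT}}k\Big\}.$$
Let $S_i$ and $\Phi_i$ denote the solution and the potential after $i$ rounds, and let $D_i=\mathrm{OPT}-f(S_i)$. Then
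$$\varepsilon\cdot\mathrm{OPT}\ \ge\ \frac{n}{mk}\,\mathrm{OPT}\ =\ \Phi_0\ \ge\ \Phi_1\ \ge\ \cdots\ \ge\ \Phi_k\ \ge\ 0. \tag{3}$$

**Lemma 2.** *For each round $i$,*
$$\big(f(S_i)-f(S_{i-1})\big)+\big(\Phi_{i-1}-\Phi_i\big)\ \ge\ \frac{D_{i-1}}k .$$

**Proof:** Put $g=f(S_i)-f(S_{i-1})$ and $d=D_{i-1}/k$. If $g\ge d$, the claim follows from (3), so assume $g<d$.

By (2), some element $y$ has $f_{S_{i-1}}(y)\ge d$. Since $g$ is the largest marginal gain in $B$, we have $y\notin B$. Therefore $|B|=m$, and every $x\in B$ began the round with
$$u(x)\ \ge\ u(y)\ \ge\ f_{S_{i-1}}(y)\ \ge\ d.$$
Every $x\in B$ ends the round with $u(x)\le g$. Also $d\le\mathrm{OPT}/k$, because $f\ge0$. So for each of the $m$ elements of $B$, the term $\min\{u(x),\mathrm{OPT}/k\}$ falls from at least $d$ to at most $g$. The other terms do not change, and thus $\Phi_{i-1}-\Phi_i\ge d-g$. $\square$

Since $f(S_i)-f(S_{i-1})=D_{i-1}-D_i$, the lemma says that
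$$D_i\ \le\ \Big(1-\frac1k\Big)D_{i-1}+(\Phi_{i-1}-\Phi_i).$$
The added terms are non-negative and $0\le 1-1/k\le1$. Iterating, and using $D_0\le\mathrm{OPT}$ and (3), we obtain
$$\mathrm{OPT}-f(S_k)\ \le\ \Big(1-\frac1k\Big)^kD_0+\sum_{i=1}^k(\Phi_{i-1}-\Phi_i)\ \le\ \Big(\frac1e+\varepsilon\Big)\mathrm{OPT}. \tag{4}$$

#### 3.1.2 Query Complexity Analysis of BLG

The algorithm queries $f(\emptyset)$ once. In round $i$ it already knows $f(S_{i-1})$, so it queries only the sets $S_{i-1}+x$ with $x\in B$. These sets, which include $S_i$, have size at most $i\le k$. The total number of queries is at most
$$1+km\ \le\ n/\varepsilon+k+1.$$
Together with (4), this proves Theorem 1. $\square$

### 3.2 An additional note on running time

Like [9, Theorem 1], our theorem counts oracle queries. With the labels in a binary heap, BLG takes $O(\frac n\varepsilon\log n)$ time. The logarithm can be removed with a bucket queue [3], which matches the time bounds of [7, 8]. Buckets of stored marginal gains were used before in [4, 6].

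**Proposition 3.** *Suppose that oracle calls and arithmetic operations, including rounding to an integer, take unit time. Then a variant of BLG achieves the ratio $1-1/e-2\varepsilon$ in $O(n/\varepsilon)$ time.*

**Proof:** Compute $M=\max_x f_\emptyset(x)\le\mathrm{OPT}$. If $M=0$, then $\emptyset$ is optimal by (2). Otherwise let $L=\lceil k/\varepsilon\rceil$ and $\eta=M/L$. Initialize the labels to $M$, and refresh by setting $u(x)\leftarrow\eta\lceil f_S(x)/\eta\rceil$.

The labels now lie in $\{0,\eta,\dots,L\eta\}$. They still bound the marginal gains from above and never increase, and still $\Phi_0\le\varepsilon\cdot\mathrm{OPT}$. In a round with gain $g$, the refreshed labels are at most $g+\eta$. The proof of Lemma 2 therefore applies with $g+\eta$ in place of $g$. This adds at most $k\eta\le\varepsilon\cdot\mathrm{OPT}$ to the right side of (4).

It remains to find the sets $B$, which is trivial if $m\ge n$. Otherwise keep one list for each label value, and a pointer $p$ that starts at $M$. Between rounds, the elements with label above $p$, of which there are at most $m$, are held in $B$. Every other element is in the list of its label.

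At the start of a round, move elements from list $p$ into $B$ until $|B|=m$, lowering $p$ by $\eta$ whenever an element is needed and that list is empty. All labels in $B$ are then at least $p$ and all others are at most $p$, so $B$ is a valid choice. At the end of the round, return the elements of $B$ with label at most $p$ to their lists, which restores the invariant.

The pointer moves at most $L$ times in total, and the remaining work is $O(m)$ per round. The running time is thus $O(n+L+km)=O(n/\varepsilon)$. $\square$

## References

[1] Ashwinkumar Badanidiyuru and Jan Vondrák. Fast algorithms for maximizing submodular functions. In *SODA*, pages 1497–1514, 2014.

[2] Edith Cohen. Greedy maximization framework for graph-based influence functions. arXiv:1608.04036, 2016.

[3] Robert B. Dial. Algorithm 360: Shortest-path forest with topological ordering. *Communications of the ACM*, 12(11):632–633, 1969.

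[4] Alina Ene and Huy L. Nguyen. Towards nearly-linear time algorithms for submodular maximization with a matroid constraint. arXiv:1811.07464, 2018.

[5] Chien-Chung Huang and Naonori Kakimura. Multi-pass streaming algorithms for monotone submodular function maximization. arXiv:1802.06212, 2018.

[6] Zheyu Jiang, Siyuan Chen, Hongxiang Zhang, Wenguo Yang, and Shengminjie Chen. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.

[7] Alan Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. In *AISTATS*, PMLR 130, pages 1360–1368, 2021. arXiv:2009.04979.

[8] Wenxin Li, Moran Feldman, Ehsan Kazemi, and Amin Karbasi. Submodular maximization in clean linear time. In *NeurIPS*, 2022. arXiv:2006.09327.

[9] Wenxin Li and Ness Shroff. Towards practical constrained monotone submodular maximization. arXiv:1804.08178, version of April 2018.

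[10] Michel Minoux. Accelerated greedy algorithms for maximizing submodular set functions. In *Optimization Techniques*, pages 234–243. Springer, 1978.

[11] Baharan Mirzasoleiman, Ashwinkumar Badanidiyuru, Amin Karbasi, Jan Vondrák, and Andreas Krause. Lazier than lazy greedy. In *AAAI*, pages 1812–1818, 2015.

[12] George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1):265–294, 1978.
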